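\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\x}{{\bf x}}
\newcommand{\Lip}{Lip^{(\diamond,r,c_0)}_M}
\newcommand{\Ht}[1]{\mathcal H^{tree}_{#1,\alpha,\mathcal R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{A Short Proof of the Near-Optimal Approximation\\ of Radial Functions by Deep Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chui, Lin and Zhou proved that tree-structured sigmoidal nets with four hidden layers, $O(n)$ parameters and polynomially bounded weights approximate radial functions of smoothness $r$ at the rate $n^{-r}$ in every dimension, and that this rate is optimal up to a logarithm. We give a short, self-contained proof. The target is replaced by a sum of truncated powers, and each truncated power by one mixed difference of the activation function. The resulting net is explicit and fits into the original architecture. The exponent in its weight bound is quadratic in $r$ instead of factorial. The near-optimal learning rate follows by standard arguments.

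\medskip
{\bf Keywords:} Deep nets, radial functions, truncated powers, finite differences, learning theory
\end{abstract}

\section{Introduction}

One reason for using deep networks is that they can exploit symmetries of the data. Rotation-invariance is a basic test of this idea. A radial function $f(\x)=g(|\x|^2)$ on the unit ball of $\mathbb R^d$, $d\ge2$, is determined by a function of one variable, so one hopes to approximate it at the univariate rate $n^{-r}$, where $n$ is the size of the net and $r$ is the smoothness of $g$. Nets with one hidden layer are limited to the rate $n^{-r/(d-1)}$. This is deduced in \cite{CLZ} from results on ridge functions \cite{KLM08,KLM09}, and we neither use nor reprove it.

The main theorem of Chui, Lin and Zhou \cite[Theorem 2]{CLZ} says that tree-structured nets with four hidden layers and polynomially bounded weights attain the rate $n^{-r}$, and cannot beat $(n\log n)^{-r}$. Most of their work goes into the upper bound. They convert polynomials into nets by induction on the degree, glue Taylor polynomials with an approximate partition of unity, and implement the gluing by a product gate. They then estimate the Lipschitz constants of these nets in order to compose them, which leads to a chain of nested accuracy parameters.

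The purpose of this paper is to prove the same theorem without those steps. A continuous piecewise polynomial is a constant plus a combination of truncated powers $u_+^k$ with $k\ge1$, where $u=t-t_j$ and $u_+=\max\{u,0\}$. For the sigmoidal functions $\phi$ of \cite{CLZ},
$$
 u_+^k=u^k\phi(u/h)+O(h)
$$
uniformly on bounded sets, including near the knot $u=0$. The main term is a product of $k+1$ bounded numbers, and a mixed difference of $\phi$ computes such a product in a single layer.

Section \ref{sec:main} states the results and compares the argument with earlier work. Section \ref{sec:tools} contains the construction. In Section \ref{sec:proofs} we complete the proof of the approximation theorem, using only calculus and the pigeonhole principle, and then deduce the learning rate.

\section{Main Results}\label{sec:main}

Let $\mathbb B^d$ be the closed Euclidean unit ball, with points $\x=(x^{(1)},\dots,x^{(d)})$. For sets $U,V$ of functions on $\mathbb B^d$, write
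$$
 \dist(U,V):=\sup_{f\in U}\inf_{H\in V}\|f-H\|_{L_\infty(\mathbb B^d)}.
$$
Our three theorems are numbered like their counterparts in the arXiv version of \cite{CLZ}. The main one is Theorem \ref{thm:main}.

\subsection{Tree-structured nets and target functions}

\begin{definition}
Fix an activation function $\phi$ and widths $N_0=d,N_1,\dots,N_L$. Nets of level $0$ and of level $k\in\{1,\dots,L\}$ are, respectively, functions of the form
$$
 \sum_{\ell=1}^d a_\ell\,\phi(w_\ell x^{(\ell)}+b_\ell)
 \qquad\mbox{and}\qquad
 \sum_{j=1}^{N_k}a_j\,\phi(H_j(\x)+b_j),
$$
where the $H_j$ are nets of level $k-1$, each with its own parameters. A net of level $L$ has
$$
 \mathcal A_L=N_0\cdots N_L+2\sum_{k=0}^LN_k\cdots N_L
$$
parameters. For $\alpha,\mathcal R\ge1$, the class $\Ht{L}$ consists of the nets of level $L$ whose parameters all have modulus at most $\mathcal R\mathcal A_L^\alpha$.
\end{definition}

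We call the $a_j$ of the top level the \emph{outer coefficients}. A net can be widened by adding neurons whose parameters are zero.

\begin{definition}
Let $c_0,M>0$ and $r=s+v$, with $s\in\mathbb N_0$ and $0<v\le1$. The class $\Lip$ consists of the functions $f(\x)=g(|\x|^2)$ for which $g$ is $s$ times differentiable on $[0,1]$ and
\begin{equation}\label{eq:holder}
 |g(t)|\le M,\qquad |g^{(s)}(t)-g^{(s)}(t')|\le c_0|t-t'|^v,\qquad t,t'\in[0,1].
\end{equation}
\end{definition}

The bound $M$ is arbitrary. It is implicit in \cite{CLZ}, where the constants in the proof depend on $\|g\|_\infty$. It cannot be omitted: the class would then contain all constants, and its deviation from the bounded set $\Ht{L}$ would be infinite.

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
Let $L,\alpha,\mathcal R\ge1$. Suppose that the activation function, which may vary with the level, is bounded in modulus by $1$ and has Lipschitz constant at most $c_1$, where $c_1\ge1$. Then
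$$
 \dist(\Lip,\Ht{L})\ge C_1(L\mathcal A_L\log\mathcal A_L)^{-r},
$$
where $C_1>0$ is independent of $L$ and of the widths.
\end{theorem}

The bound for deep nets in \cite[Theorem 1]{CLZ} has $L^2$ in place of $L$. Our proof is a condensed form of the entropy argument given there, which draws on \cite{MR,CLZtree}.

\subsection{The near-optimal approximation rate}

From now on, except in the proof of Theorem \ref{thm:lower}, we work under the hypothesis of \cite[Theorem 2]{CLZ}.

\begin{assumption}\label{ass}
The function $\phi\in C^\infty(\mathbb R)$ satisfies $|\phi|\le1$ and $|\phi'|\le1$. There is a point $\theta$ with $\phi^{(j)}(\theta)\ne0$ for every $j\in\mathbb N_0$. As $t\to+\infty$, both $\phi(-t)$ and $1-\phi(t)$ are $O(1/t)$.
\end{assumption}

The last condition will be used in the equivalent form
\begin{equation}\label{eq:tail}
 \sup_{t\in\mathbb R}|t\phi(t)-t_+|<\infty.
\end{equation}

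\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold. Fix $N_1,N_2\ge2$, $\mathcal R\ge1$ and $\alpha>(r+2)(s+6)$, and let $N_3=3n+3$. There are constants $C_2,C_3>0$, independent of $n$, such that
\begin{equation}\label{eq:main}
 C_2(n\log n)^{-r}\le\dist(\Lip,\Ht{3})\le C_3n^{-r},\qquad n\ge2.
\end{equation}
\end{theorem}

Theorem 2 of \cite{CLZ} is the case
$$
 N_1=6,\qquad N_2=s+3,\qquad \alpha=48\bigl(3+r(r+1)+7r(r+1)(s+1)!\bigr).
$$
This $\alpha$ is admissible, since it exceeds $48(3+r+r^2)>(r+2)(r+6)$.

The individual ingredients of our proof are known. Extracting monomials from a smooth activation by finite differences is classical \cite{Mh96,Pinkus}. Lemma \ref{lem:product} is a forward-difference version of the product gate with $2^k$ neurons of Lin, Tegmark and Rolnick \cite{LTR}. Passing from splines to nets through truncated powers goes back at least to Mhaskar \cite{Mh93}, for sigmoidal functions of higher order; see also \cite[Section 4.2]{PZ}. The closest construction is that of Kohler, Krzy\.zak and Langer \cite[Lemma 3]{KKL}, who obtain $u_+$ by multiplying an approximate identity by a steep sigmoid; see also \cite{ZLZ}. Formula \eqref{eq:G} below uses their device with $k$ copies of the first factor. Splines of higher degree are built in \cite{KKL,Kratsios} by repeated multiplication, which uses more layers than Theorem \ref{thm:main} allows. Truncated powers are also emulated by $\tanh$ nets in \cite[Appendix F.1]{Diffusion}.

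Other proofs of such rates with smooth activations localize the target explicitly. They use an approximate partition of unity \cite{DLM}, shifted partitions \cite{Langer}, or a weighted superposition of local approximants \cite{LWWZ}. These papers treat general multivariate targets in other architectures. For radial targets, Cao and Lin \cite{CaoLin} give an explicit operator with the logistic activation, which yields the rate for $r\le1$.

Our contribution is to combine the ingredients so that two estimates become unnecessary. Each truncated power vanishes at its knot, so there is no localization estimate and no transition region to examine. Errors pass only through the exact functions $u^k$ and $u_+^k$, so the upper bound needs no Lipschitz estimate for a net, and one small parameter suffices.

\subsection{The learning rate}

Let $D=\{(\x_i,y_i)\}_{i=1}^m$ be an independent sample from a probability measure $\rho$ on $\mathbb B^d\times[-M,M]$. Let $f_\rho(\x)=E[y\mid\x]$ and $\mathcal E(f)=\int(f(\x)-y)^2d\rho$. Denote by $f_D$ a minimizer of $\sum_i(f(\x_i)-y_i)^2$ over the class $\Ht{3}$ of Theorem \ref{thm:main}, and by $\pi_M$ the truncation of values to $[-M,M]$.

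\begin{theorem}\label{thm:erm}
Let Assumption \ref{ass} hold and let $n=\lfloor2m^{1/(2r+1)}\rfloor$. If $f_\rho\in\Lip$ and $0<\delta<1$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:erm}
 \mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\le C_4m^{-\frac{2r}{2r+1}}\log(m+1)\log\frac3\delta.
\end{equation}
Moreover, with the supremum taken over all such $\rho$,
\begin{equation}\label{eq:erm2}
 C_5m^{-\frac{2r}{2r+1}}\le\sup_\rho E\{\mathcal E(\pi_Mf_D)-\mathcal E(f_\rho)\}\le C_6m^{-\frac{2r}{2r+1}}\log(m+1).
\end{equation}
The positive constants $C_4,C_5,C_6$ are independent of $m$, $\delta$ and $\rho$.
\end{theorem}

This recovers \cite[Theorem 3]{CLZ}. The deduction is standard (compare \cite{CZ,Tsybakov}) and is included for completeness.

\section{Approximation by Deep Nets through Truncated Powers}\label{sec:tools}

In this section, the constants in $O(\cdot)$ depend only on $d,r,c_0,M,\phi$ and $\theta$.

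\subsection{Products as mixed differences}

For $0<h\le1$, $1\le k\le s+2$ and ${\bf u}=(u_1,\dots,u_k)$, define
$$
 \Pi_h(u_1,\dots,u_k):=\frac1{h^k\phi^{(k)}(\theta)}\sum_{{\bf e}\in\{0,1\}^k}(-1)^{k-e_1-\dots-e_k}\,\phi(\theta+h\,{\bf e}\cdot{\bf u}).
$$
In particular, $\Pi_h(u)=(\phi(\theta+hu)-\phi(\theta))/(h\phi'(\theta))$ is one neuron plus a constant.

\begin{lemma}\label{lem:product}
If $u_1,\dots,u_k$ are $O(1)$, then $\Pi_h(u_1,\dots,u_k)=u_1\cdots u_k+O(h)$.
\end{lemma}

{\bf Proof.} The fundamental theorem of calculus, applied once in each variable, gives
$$
 \Pi_h(u_1,\dots,u_k)=u_1\cdots u_k\int_{[0,1]^k}\frac{\phi^{(k)}(\theta+h\,{\bf z}\cdot{\bf u})}{\phi^{(k)}(\theta)}\,d{\bf z}.
$$
The integrand is $1+O(h)$, because $\phi^{(k)}$ is Lipschitz on bounded intervals. $\Box$

\subsection{A net of fixed size for each truncated power}

\begin{proposition}\label{prop:power}
Let $1\le k\le s+1$, $0\le t\le1$ and $0<h\le1$. There is a net $G_{k,t}$ of level $3$, with widths $(N_1,N_2,N_3)=(2,2,2^{k+1})$, such that
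$$
 G_{k,t}(\x)=(|\x|^2-t)_+^k+O(h),\qquad\x\in\mathbb B^d.
$$
Its outer coefficients are $O(h^{-k-1})$ and its other parameters are $O(h^{-6})$.
\end{proposition}

{\bf Proof.} For $i=0,1,2$, put $Y_i:=\sum_{\ell=1}^d\phi(\theta+ihx^{(\ell)})$. Then $|Y_i|\le d$, and $Y_0$ is constant. Define
\begin{equation}\label{eq:G}
 u:=\frac{\Pi_{h^3}(Y_2)-2\Pi_{h^3}(Y_1)+Y_0}{h^2\phi''(\theta)}-t,
 \qquad
 G_{k,t}:=\Pi_h\bigl(\underbrace{\Pi_h(u),\dots,\Pi_h(u)}_{k\ \rm times},\phi(u/h)\bigr).
\end{equation}

{\it Step 1: The error.} By Lemma \ref{lem:product}, $\Pi_{h^3}(Y_i)=Y_i+O(h^3)$, and hence
$$
 u+t=\frac{Y_2-2Y_1+Y_0}{h^2\phi''(\theta)}+O(h)=\sum_{\ell=1}^d\Pi_h(x^{(\ell)},x^{(\ell)})+O(h)=|\x|^2+O(h).
$$
In particular $u=O(1)$, so $\Pi_h(u)=u+O(h)$. Also $u\phi(u/h)=u_+ +O(h)$ by \eqref{eq:tail}. Since $|\phi|\le1$ and $k\ge1$, Lemma \ref{lem:product} now yields
$$
 G_{k,t}=u^k\phi(u/h)+O(h)=u_+^k+O(h)=(|\x|^2-t)_+^k+O(h).
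$$

{\it Step 2: The parameters.} The functions $h^3Y_1$ and $h^3Y_2$ are nets of level $0$ with parameters $O(1)$, and
$$
 u=a_1\phi(h^3Y_1+\theta)+a_2\phi(h^3Y_2+\theta)+a_0,\qquad a_0,a_1,a_2=O(h^{-5}).
$$
Thus each of $hu+\theta$ and $u/h$ is a two-neuron net of level $1$ plus a bias, with parameters $O(h^{-6})$. Finally, $G_{k,t}$ is a combination of $2^{k+1}$ neurons with coefficients $O(h^{-k-1})$. Their arguments have the form
$$
 \theta+ih\,\Pi_h(u)+eh\,\phi(u/h)=\frac{i}{\phi'(\theta)}\,\phi(hu+\theta)+eh\,\phi(u/h)+\Bigl(\theta-\frac{i\phi(\theta)}{\phi'(\theta)}\Bigr),
$$
with $0\le i\le k$ and $e\in\{0,1\}$. Each is a two-neuron net of level $2$ plus a bias, and the new coefficients and the bias are $O(1)$. Giving every neuron its own copy of its input produces the required tree. $\Box$

\subsection{Smooth functions as sums of truncated powers}

\begin{lemma}\label{lem:spline}
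Let $g$ satisfy \eqref{eq:holder}, let $K\in\mathbb N$, and put $t_j=j/K$. There are coefficients $c_{j,k}=O(K)$ such that
$$
 \Bigl|g(t)-g(0)-\sum_{j=0}^{K-1}\sum_{k=1}^{s+1}c_{j,k}(t-t_j)_+^k\Bigr|\le2c_0K^{-r},\qquad0\le t\le1.
$$
\end{lemma}

{\bf Proof.} The Taylor polynomial $T_j$ of $g$ of degree $s$ at $t_j$ satisfies $|g(t)-T_j(t)|\le c_0|t-t_j|^r$ on $[0,1]$. For $0\le j<K$, set
$$
 P_j(t):=T_j(t)+K(t-t_j)\bigl(g(t_{j+1})-T_j(t_{j+1})\bigr).
$$
Then $P_j$ equals $g$ at $t_j$ and $t_{j+1}$, is within $2c_0K^{-r}$ of $g$ between these points, and is $O(K)$ on $[0,1]$. With $P_{-1}:=g(0)$, each difference $P_j-P_{j-1}$ vanishes at $t_j$, so
$$
 P_j(t)-P_{j-1}(t)=\sum_{k=1}^{s+1}c_{j,k}(t-t_j)^k.
$$
Here $c_{j,k}=O(K)$, because the norms of $C[0,1]$ and $C^{s+1}[0,1]$ are equivalent on polynomials of degree at most $s+1$. For $t\in[t_i,t_{i+1}]$, the sum $g(0)+\sum_{j,k}c_{j,k}(t-t_j)_+^k$ telescopes to $P_i(t)$. $\Box$

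\section{Proofs of Main Results}\label{sec:proofs}

In this section, constants may also depend on $\alpha$, $\mathcal R$ and $c_1$. In the proofs of Theorems \ref{thm:main} and \ref{thm:erm}, they may depend on $N_1$ and $N_2$ as well.

\subsection{Proof of Theorem \ref{thm:lower}}

Write $W=\mathcal A_L$, $B=\mathcal RW^\alpha$ and $\Lambda=3c_1BW$.

\begin{lemma}\label{lem:cover}
For each $q\in\mathbb N$, the class $\Ht{L}$ is a union of $2^{qW}$ sets of diameter at most $\Lambda^{L+2}2^{-q}$ in $L_\infty(\mathbb B^d)$.
\end{lemma}

{\bf Proof.} Move each parameter by at most $\eta$ within $[-B,B]$, and let $\Delta_k$ be the largest resulting change, in the uniform norm, of a subnet of level $k$. The inequality $|a\phi(z)-a'\phi(z')|\le|a-a'|+c_1B|z-z'|$ gives
$$
 \Delta_k\le W\bigl(\eta+c_1B(\Delta_{k-1}+\eta)\bigr),\qquad\Delta_{-1}:=\eta.
$$
By induction, $\Delta_L\le\Lambda^{L+1}\eta$. Now cut $[-B,B]^W$ into $2^{qW}$ cubes of side $\eta=2B2^{-q}\le\Lambda2^{-q}$. $\Box$

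\medskip
{\bf Proof of Theorem \ref{thm:lower}.} Fix $\psi\in C^\infty(\mathbb R)$ with support in $(0,1)$ and $\|\psi\|_\infty=1$. Put $c_\psi=2\|\psi^{(s)}\|_\infty+\|\psi^{(s+1)}\|_\infty$ and $\gamma=\min\{M/2,c_0/c_\psi\}$. For $\sigma\in\{-1,1\}^K$, let
\begin{equation}\label{eq:bumps}
 \Psi_\sigma(t):=\sum_{j=0}^{K-1}\sigma_j\psi(t-j),\qquad f_\sigma(\x):=\gamma K^{-r}\Psi_\sigma(K|\x|^2).
\end{equation}
The summands have disjoint supports, so
$$
 |\Psi_\sigma^{(s)}(t)-\Psi_\sigma^{(s)}(t')|\le c_\psi\min\{1,|t-t'|\}\le c_\psi|t-t'|^v.
$$
Thus the $2^K$ functions $f_\sigma$ belong to $\Lip$, and any two of them are at distance $2\gamma K^{-r}$.

Take $K=2qW$. Each $f_\sigma$ has a best approximation in the compact set $\Ht{L}$. Since $2^K>2^{qW}$, two different $\sigma$ have their best approximations in the same set of Lemma \ref{lem:cover}. Therefore
$$
 2\gamma K^{-r}\le2\dist(\Lip,\Ht{L})+\Lambda^{L+2}2^{-q}.
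$$
Let $q=\lceil CL\log W\rceil$. Since $\log\Lambda=O(\log W)$, a sufficiently large constant $C$ makes both $\Lambda^{L+2}(2W)^r/\gamma$ and $q^r$ at most $2^{q/2}$. Then $\Lambda^{L+2}2^{-q}\le\gamma K^{-r}$, and the deviation is at least $\gamma(2qW)^{-r}/2$. $\Box$

\subsection{Proof of Theorem \ref{thm:main}}

The lower bound follows from Theorem \ref{thm:lower}, because $\mathcal A_3$ is a fixed multiple of $n+1$.

For the upper bound we may assume that $n$ is large. Indeed, the zero net has error at most $M$, which covers any bounded range of $n$. Put $K=\lfloor n/2^{s+3}\rfloor$ and $h=n^{-r-2}$. Given $f(\x)=g(|\x|^2)$ in $\Lip$, take the coefficients of Lemma \ref{lem:spline} and the nets of Proposition \ref{prop:power}, and set
$$
 H:=g(0)+\sum_{j=0}^{K-1}\sum_{k=1}^{s+1}c_{j,k}\,G_{k,t_j}.
$$
Then
$$
 \|f-H\|_{L_\infty(\mathbb B^d)}\le2c_0K^{-r}+O(K^2h)=O(n^{-r}).
$$

The constant $g(0)$ is the single neuron $\frac{g(0)}{\phi(\theta)}\phi(0+\theta)$. So $H$ is a net of level $3$ with widths $2$, $2$ and $1+K(2^{s+3}-4)\le n$, and it can be padded to the prescribed widths. Its outer coefficients are $O(Kh^{-s-2})$ and its other parameters are $O(h^{-6})$. As $K\le1/h$, all of them are
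$$
 O(h^{-s-6})=O\bigl(n^{(r+2)(s+6)}\bigr).
$$
For large $n$, independently of $f$, they are therefore bounded by $n^\alpha\le\mathcal R\mathcal A_3^\alpha$. Hence $H\in\Ht{3}$, which proves \eqref{eq:main}. $\Box$

\subsection{Proof of Theorem \ref{thm:erm}}

{\it Step 1: Upper bounds.} Put $\xi_f=(f(\x)-y)^2-(f_\rho(\x)-y)^2$, and let $e(f)$ and $e_D(f)$ be its expectation and its sample mean. Then $e(f)=\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the $L_2$ norm for the marginal of $\rho$ on $\mathbb B^d$. If $f=O(1)$, then $\xi_f=O(1)$ and $E\xi_f^2=O(e(f))$.

Theorem \ref{thm:main} gives $H\in\Ht{3}$ with $\|H-f_\rho\|_\infty\le C_3n^{-r}$. Lemma \ref{lem:cover} gives a set $\mathcal G$, with $\log|\mathcal G|=O(n\log(m+1))$, that approximates every member of $\Ht{3}$ uniformly within $1/m$. Let
$$
 \lambda:=\frac{n\log(m+1)+\log(3/\delta)}m.
$$
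By Bernstein's inequality and a union bound, with probability at least $1-\delta$ all $f\in\pi_M\mathcal G\cup\{H\}$ satisfy
$$
 |e_D(f)-e(f)|=O\bigl(\sqrt{e(f)\lambda}+\lambda\bigr),\qquad\mbox{and so}\qquad|e_D(f)-e(f)|\le\tfrac12e(f)+O(\lambda).
$$
The second inequality extends to $\pi_Mf_D$, since passing to the nearest member of $\pi_M\mathcal G$ changes $e$ and $e_D$ by at most $4M/m$. As $e_D(\pi_Mf_D)\le e_D(f_D)\le e_D(H)$, we obtain
$$
 e(\pi_Mf_D)\le2e_D(H)+O(\lambda)\le3e(H)+O(\lambda)=O(n^{-2r}+\lambda).
$$
This proves \eqref{eq:erm}. Integrating the tail bound gives the upper estimate in \eqref{eq:erm2}.

{\it Step 2: Lower bound.} We use Assouad's lemma \cite[Theorem 2.12]{Tsybakov} in the following form. Suppose that probability laws indexed by $\sigma\in\{-1,1\}^K$ have Kullback--Leibler divergence at most $\kappa$ whenever their indices differ in one coordinate. Then every estimator of $\sigma$ has, for some $\sigma$, expected Hamming error at least $K\exp(-\kappa)/4$.

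Take $K=\lceil m^{1/(2r+1)}\rceil$ in \eqref{eq:bumps}. Fix a law of $\x$ under which $|\x|^2$ is uniform on $[0,1]$, and let $y\in\{-M,M\}$ have conditional mean $f_\sigma(\x)$. With $d_H$ denoting Hamming distance,
$$
 \|f_\sigma-f_{\sigma'}\|_\rho^2=4\gamma^2\|\psi\|_{L_2}^2K^{-2r-1}d_H(\sigma,\sigma').
$$
Given $\x$, the divergence between the two laws of $y$ is at most their $\chi^2$-divergence, which is $(f_\sigma-f_{\sigma'})^2/(M^2-f_{\sigma'}^2)$. Since $\gamma\le M/2$, the laws of $D$ satisfy the hypothesis with $\kappa=4/3$. Let $f_{\hat\sigma}$ be a nearest function to $\pi_Mf_D$ in $\|\cdot\|_\rho$ among the $f_\sigma$. Then $\|f_{\hat\sigma}-f_\sigma\|_\rho\le2\|\pi_Mf_D-f_\sigma\|_\rho$. Hence, for some $\sigma$,
$$
 E\|\pi_Mf_D-f_\sigma\|_\rho^2\ge\tfrac14\exp(-4/3)\,\gamma^2\|\psi\|_{L_2}^2K^{-2r},
$$
which gives the lower estimate in \eqref{eq:erm2}. $\Box$

\end{document}
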